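# Storage–Download Tradeoffs for Quantum Private Information Retrieval from Large Linearly Coded Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-round quantum private information retrieval from $N$ databases, each storing a fraction $\mu$ of $M$ classical messages, as $M\to\infty$. The storage code is linear and may mix the messages. The retrieval may use arbitrary entanglement, quantum queries and quantum operations. We determine the optimal storage–download tradeoff in three settings: (i) non-colluding databases and messages of fixed or slowly growing length $L$, namely $q^L=o(\sqrt M)$ over $\mathbb F_q$; (ii) $T\ge2$ colluding databases and any message length; (iii) non-colluding databases and any message length, with storage restricted to MDS coding combined with partial replication. In each setting the optimal quantum cost is exactly half of the optimal classical cost. In setting (i), the hybrid storage of Banawan, Arasli and Ulukus is therefore optimal at each of its corner points with redundancy, against all linear codes and all such quantum protocols. Setting (ii) resolves, for many messages, the general converse problem for MDS-coded colluding databases left open by Allaix et al. The main tool for (i) is an operator-valued Brascamp–Lieb inequality.

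## I. Introduction

In private information retrieval (PIR), introduced by Chor et al. [1], a user obtains one of $M$ messages from $N$ databases while hiding its index from each of them. Sun and Jafar [2] showed that the optimal download per desired symbol under full replication is $1+\frac1N+\cdots+\frac1{N^{M-1}}$.

Replication is expensive, and several ways of reducing the storage have been studied. Banawan and Ulukus [3] use MDS codes, and Attia, Kumar and Tandon [4] use partial replication. Sun and Tian [5] show that coding across messages can help. General bounds appear in [6], [7], and coded databases that collude are treated in [8]. Separately, Song and Hayashi [9], [10] showed that replicated databases that share entanglement can reduce the download by sending quantum answers.

Our starting points are [11] and [12]. Banawan, Arasli and Ulukus [11] place $(t,K)$ MDS codewords on groups of $t$ databases. If each database stores a fraction $\mu$ of the library, this hybrid scheme has overhead $s=N\mu=t/K$. Its cost is $1+s^{-1}+\cdots+s^{-(M-1)}$, which tends to $s/(s-1)$. Their goal is the optimal tradeoff when storage and retrieval are designed together, and they give no converse.

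Allaix et al. [12] study quantum PIR from one $(N,K)$ MDS code with $T$ colluding databases. They achieve the rate $\min\{1,2(N-K-T+1)/N\}$. They prove it optimal within two restricted classes of protocols, and among general protocols when $T=1$ and $M\to\infty$. The general converse with collusion is their first open problem.

We ask how much entanglement can improve the tradeoff when the linear storage code is also free. Superdense coding halves every classical cost. It is not evident that nothing more is possible, because nonlocal correlations can substitute for stored redundancy: with general no-signaling correlations, no redundancy is needed at all (Section III).

We prove that, in the three settings of the abstract, the quantum gain is exactly a factor of two. There are two converse arguments. The first averages the measurement operators of the databases over a chain of subspaces and controls each step by an operator inequality. The second is an entropy recursion along a random ordering of the databases. The achievable schemes are assembled from known techniques, and the converses are the main contribution.

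## II. System Model

Fix a field $\mathbb F_q$ and integers $1\le T<N$. Logarithms and entropies are in base $q$. The library $W=(W_1,\dots,W_M)$ is uniform on $V=\mathbb F_q^{ML}$. We also write $W_m$ for the projection of $V$ onto the $m$th message. For a subspace $G\subseteq V$, the random variable $W+G$ is the coset that contains $W$.

Database $n$ stores $Z_nW$, where $Z_n$ is any linear map with
$$\operatorname{rank}Z_n\le\mu ML .$$
The storage overhead is $s=N\mu$.

A retrieval of $W_\theta$ starts from a state $\psi^{[\theta]}$, independent of $W$, on finite-dimensional registers $Q_1,\dots,Q_N,R$. Database $n$ holds $Q_n$ and the user holds $R$. These registers contain all queries, shared randomness and entanglement. Privacy requires that
$$\psi^{[\theta]}_{Q_{\mathcal T}}\ \text{ does not depend on }\theta\qquad\text{whenever }|\mathcal T|\le T. \tag{1}$$

Database $n$ applies to $Q_n$ a quantum channel that depends on $Z_nW$, and sends the output register $A_n$ to the user. The user measures $A_1\cdots A_NR$ and must output $W_\theta$ with error probability at most $\varepsilon$, for each $\theta$. The normalized download cost is
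$$D=\frac1L\sum_{n=1}^N\log\dim A_n .$$

A pair $(\mu,D)$ is *achievable* if there is a sequence of schemes with $M\to\infty$ and $\varepsilon\to0$ whose storage fractions and costs have limits at most $\mu$ and $D$. The length $L$ may depend on $M$. The sequence has *short messages* if $q^L=o(\sqrt M)$. This includes every fixed $L$, and it includes letting $M\to\infty$ before $L\to\infty$. We write $D^*(\mu)$ for the infimum of achievable costs, and $D^*_{\rm sh}(\mu)$ for the infimum with short messages.

A scheme is *standard* if its queries and the register $R$ are classical and the only entanglement is shared in advance among the databases. This is the model of [9], [10], [12]. The Holevo bound gives $D\ge1-o(1)$ for standard schemes.

## III. Motivating Example

Let $N=6$, $T=1$ and $\mu=\frac5{18}$. The schemes of [12] for $K=4$ and $K=3$ give the points $(\frac14,\frac32)$ and $(\frac13,1)$. Memory sharing between them gives $D=\frac43$. The hybrid storage of [11] with $(t,K)=(5,3)$ does better. Running the scheme of [12] within each group of five databases gives $D=\frac54$.

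A cut-set argument does not show that $\frac54$ is optimal. The largest sets of databases with independent contents have size three. Their answers are asymptotically useless on their own, and the other three databases carry at most two symbols per qudit. This yields only $D\ge1$.

Any better bound faces two difficulties.

First, no-signaling and privacy are not enough. Suppose that database $n$ stores only the $n$th part of each message. A random-access box can give the user a uniform key, and give the database the desired part plus that key. Sending these sums is private and needs neither storage overhead nor download overhead. Such boxes are no-signaling, although quantum theory excludes them [13].

Second, the information in quantum answers is not subadditive. Suppose that $N$ databases share a GHZ state and know a bit $y$. Each applies the phase $\pi y/N$ and measures in the Hadamard basis. The parity of the outcomes reveals $y$. Yet one outcome, even together with a purification of that database's input, has only $O(N^{-2}\log N)$ information about $y$. Thus the classical method of adding up the information in the individual answers is unavailable.

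Theorems 1 and 3 show that $\frac54$ is nevertheless optimal. This holds among all linear codes for short messages, and among all hybrid placements for any message length.

## IV. Main Results

For linear maps $Z_1,\dots,Z_N$ on an $\mathbb F_q$-space $G$ and a subspace $U\subseteq G$, put
$$z(U)=\sum_n\dim Z_n(U).$$
Call such a code *balanced with ratio* $\lambda>0$ if $G\ne0$, $z(G)=\lambda\dim G$, and $z(U)\ge\lambda\dim U$ for all $U$. Let $\Lambda_N\subseteq[1,N]$ be the closure of the set of these ratios.

A $(t,K)$ MDS code on $t\le N$ databases is balanced with ratio $t/K$. Indeed, any $K$ of its coordinates determine a codeword, and averaging over these sets gives $z(U)\ge\frac tK\dim U$.

On $[\frac N{N-1},N]$, let $f_N(s)$ equal $\frac s{s-1}$ for $s\in\Lambda_N$, and let it be linear across each gap of $\Lambda_N$.

**Theorem 1 (no collusion, short messages).** *Let $T=1$ and $\frac1{N-1}\le\mu\le1$. Over all linear storage codes,*
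$$D^*_{\rm sh}(\mu)=\tfrac12 f_N(N\mu).$$
*For standard schemes with short messages, the optimum is $\max\{1,\frac12f_N(N\mu)\}$. In particular,*
$$D^*_{\rm sh}\Big(\frac t{KN}\Big)=\frac{t}{2(t-K)},\qquad 1\le K<t\le N .$$

Let $g_{N,T}$ be the piecewise linear function through the points
$$\Big(\frac1K,\ \frac N{N-K-T+1}\Big),\qquad K=1,\dots,N-T.$$
It is convex and decreasing.

**Theorem 2 (collusion, any message length).** *Let $2\le T<N$. Over all linear storage codes,*
$$D^*(\mu)=\tfrac12\,g_{N,T}(\mu),\qquad \tfrac1{N-T}\le\mu\le1,$$
*and no finite cost is achievable for smaller $\mu$. For standard schemes, the optimum at $\mu=\frac1K$, $K\le N-T$, is $\max\{1,\frac N{2(N-K-T+1)}\}$.*

A *hybrid placement* splits all messages in the same way into pieces. Each piece is encoded row by row with some $(t,K)$ MDS code and placed on some set of $t$ databases. The code and the set may differ between pieces.

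**Theorem 3 (no collusion, any message length).** *Let $T=1$, $\frac1{N-1}\le\mu\le1$ and $s=N\mu$.*

*(a) Among hybrid placements, the optimal cost is the piecewise linear interpolation of $\frac s{2(s-1)}$ at the points $s=t/K$, $1\le K<t\le N$.*

*(b) Over all linear storage codes, $D^*(\mu)\ge\frac s{4(s-1)}$.*

Achievability is proved in Section V and the converses in Sections VI–VIII.

**Remark 1.** Each of the exact optima above for general quantum schemes is half the cost of a classical scheme. Since superdense coding halves every classical cost, it is also half of the classical optimum in the same setting.

**Remark 2.** Theorem 2 shows that, as $M\to\infty$, no standard protocol exceeds the rate of [12] on any linear $(N,K)$ MDS code. The same holds for every other linear code that uses the same storage.

**Remark 3.** The set $\Lambda_N$ is known, although our proofs do not use its description. Balanced codes are semistable representations of a star quiver. By [14], [15], their ratios are the numbers $\lambda>0$ for which $\lambda I$ is a sum of $N$ orthogonal projection matrices, and these were determined in [16]. For $N\ge4$, the set $\Lambda_N$ consists of the interval $\{\lambda:\lambda^2\le N(\lambda-1)\}$ and the nonzero numbers $x_i$ and $N-x_i$, where $x_0=0$ and $x_{i+1}=N/(N-x_i)$.

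**Remark 4.** We have not removed the length restriction from Theorem 1. For $T=1$, general linear storage and long messages, a factor of two remains at the points $s=t/K$. Nonlinear storage, multiple rounds and the exact tradeoff at finite $M$ are not treated.

## V. Achievable Schemes

### A. Storage Phase

Take a balanced code with ratio $\lambda>1$. Write $b=\dim G$, $a_n=\dim Z_n(G)$ and $a=\sum_na_n=\lambda b$. The maps $Z_n$ embed $G$ as a code $\mathcal C\subset\mathbb F_q^a$. Let $\mathbf H=[\mathbf H_1\cdots\mathbf H_N]$ be its parity-check matrix.

We use the noncommutative rank theorem [17], [18]. It states that if a space $\mathcal B$ of square matrices satisfies $\dim\mathcal B(Y)\ge\dim Y$ for every subspace $Y$, then $\mathbb F_q^{e\times e}\otimes\mathcal B$ contains an invertible matrix for some $e$. (An invertible element over an extension field gives one over $\mathbb F_q$, by representing the extension by matrices.)

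**Lemma 1.** *For some $e$, there are $eb\times e(a-b)$ matrices $\Delta_n$ such that $\Theta=\sum_n\Delta_n\otimes\mathbf H_nZ_n$ is invertible.*

*Proof.* For $U\subseteq G$, let $\bar U=\{g:Z_ng\in Z_n(U)\text{ for all }n\}$. Then $\bar U\supseteq U$ and $z(\bar U)=z(U)$. The space $\sum_n\mathbf H_nZ_n(U)$ is the image of $\bigoplus_nZ_n(U)$ modulo $\mathcal C$. Its dimension is therefore
$$z(\bar U)-\dim\bar U\ge(\lambda-1)\dim U .$$

Let $\mathcal B$ be spanned by the square matrices $\Delta\otimes\mathbf H_nZ_n$, with $\Delta\in\mathbb F_q^{b\times(a-b)}$ and $n\in[N]$. Given $Y$, take the least $U$ with $Y\subseteq\mathbb F_q^{a-b}\otimes U$. Then $\mathcal B(Y)=\mathbb F_q^b\otimes\sum_n\mathbf H_nZ_n(U)$. This has dimension at least $(a-b)\dim U\ge\dim Y$, so the theorem applies. ∎

Each message consists of $e(a-b)$ rows in $G$, so $L=eb(a-b)$. Database $n$ stores the image of every row under $Z_n$.

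### B. Retrieval Phase

We use additive queries of the kind in [19]. The user draws a uniform $eb\times e(a-b)M$ matrix. Database $n$ receives this matrix with $\Delta_n$ added in the columns of message $\theta$. Each query is uniform, so the scheme is private.

The database returns the $eb$ corresponding linear combinations of its stored vectors. Together, the answers form $eb$ vectors in $\mathbb F_q^a$. The random matrix contributes only codewords, so the syndromes of these vectors equal $\Theta W_\theta$. The user inverts $\Theta$. The classical cost is $a/(a-b)=\lambda/(\lambda-1)$, and $L$ does not depend on $M$.

Using all $N$ cyclic shifts of the code equalizes the storage. Memory sharing between two codes then approaches the classical cost $f_N(s)$. Using only MDS codes gives twice the cost in Theorem 3(a).

For $T\ge2$, we use the star-product scheme of [8]. With $(N,K)$ generalized Reed–Solomon (GRS) storage over an extension field, it has cost $N/(N-K-T+1)$. Memory sharing gives the classical cost $g_{N,T}$.

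### C. Halving the Download

In the general model, superdense coding halves all these costs. For standard schemes we use the stabilizer construction of [10], [12].

Suppose that two parity-check matrices of length $a$ satisfy $\mathbf H'\mathbf H''^{\mathsf T}=0$. The Weyl operators $\mathsf Z(h')$ and $\mathsf X(h'')$, with $h'$ and $h''$ in the respective row spaces, then commute. The databases share a common eigenstate on $a$ qudits. They apply $\mathsf X(u)\mathsf Z(v)$ coordinatewise and send their qudits. The user measures the eigenvalues and learns $\mathbf H'u$ and $\mathbf H''v$. Thus two classical retrievals cost as much as one.

*Theorem 1.* Let $\lambda\le2$. For $\mathbf g\in GL_a$, let $\mathcal C'$ be the span of the first $b$ columns of $\mathbf g$. Let $\mathcal C''$ be the dual of the span of its first $a-b$ columns. Since $a-b\le b$, their parity-check matrices are orthogonal.

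Keep the matrices $\Delta_n$ fixed. For each of $\mathcal C'$ and $\mathcal C''$, invertibility of $\Theta$ is the nonvanishing of a polynomial in the entries of $\mathbf g$ and $1/\det\mathbf g$. Neither polynomial vanishes identically, because either code can be made equal to $\mathcal C$. Hence both are nonzero at some $\mathbf g$ over a finite extension field.

Storing half of each message with each code gives the cost $\lambda/(2(\lambda-1))$. Since $2$ is itself a ratio, memory sharing gives $\frac12f_N(s)$ for $s\le2$. The ratio $2$ gives cost $1$ for all $s\ge2$.

*Theorem 2.* The decoder of [8] needs only syndromes with respect to a matrix $\mathbf H'=(v_n\alpha_n^i)_{i<c}$, where $c=N-K-T+1$. Suppose that $2c\le N$. Rescale the answers of the second retrieval so that its syndrome matrix $\mathbf H''$ has entries
$$\alpha_n^i\Big/\Big(v_n\prod_{m\ne n}(\alpha_n-\alpha_m)\Big).$$
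Then $\mathbf H'\mathbf H''^{\mathsf T}=0$. If $2c>N$, query only $2(K+T-1)$ databases, which gives cost $1$.

## VI. Converse: Common Steps

Fix a sequence of schemes with $M\to\infty$, $\varepsilon\to0$ and convergent cost. We pass to subsequences when convenient.

**Classical answers.** Add maximally entangled pairs to $\psi^{[\theta]}$ and let each database teleport its answer. This preserves (1). From now on $A_n$ is classical, with alphabet $\mathcal A_n$, and
$$\sum_n\log|\mathcal A_n|=CL,\qquad C=2D .$$
Database $n$ applies a measurement $\{F_n(a_n|w)\}$ to $Q_n$, which depends on $w$ only through $Z_nw$. After receiving $a=(a_1,\dots,a_N)$, the user applies a measurement $\{\Gamma(y|a)\}$ to $R$.

**Injectivity.** If all the maps $Z_n$ annihilate a nonzero vector, then some message has error probability at least $1-1/q$. We may therefore assume that $(Z_1,\dots,Z_N)$ is injective.

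**A random message.** Choose integers $J\to\infty$ with $J=o(M)$. Relabel the messages by a uniform permutation and draw $\theta$ uniformly from $[J]$. We write $\mathsf E$ for the average over these choices. Entropies are always computed with the choices fixed. Put
$$V_j=\{w:w_1=\cdots=w_j=0\}.$$

Suppose that a subspace $G\subseteq V_{\theta-1}$ is determined by $\theta$ and the first $\theta-1$ labels. We have $\dim G\le\sum_{m\ge\theta}\dim W_m(G)$, and the next label is uniform among the remaining ones. Hence
$$\mathsf E\,\frac{\dim W_\theta(G)}L\ \ge\ \mathsf E\,\frac{\dim G}{\dim V_{\theta-1}}. \tag{2}$$

**Privacy.** For $|\mathcal T|\le T$, purify the state in (1) by a register $Q'$. Let the databases in $\mathcal T$ answer, and put $B_{\mathcal T}=A_{\mathcal T}Q'$. The joint state of $(W,B_{\mathcal T})$ does not depend on $\theta$. For each $\theta$, the registers $Q_{\mathcal T^c}R$ can be produced from $Q'$ by a channel, because every extension of a state arises in this way from a purification.

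**Lemma 2.** *For any subspaces $P_0\supseteq P_1\supseteq\cdots\supseteq P_J$ of $V$,*
$$\frac1J\sum_{j=1}^JI(W+P_j;B_{\mathcal T}\mid W+P_{j-1})\le\frac{CL}J .$$

*Proof.* By the chain rule, the sum is at most $I(W;B_{\mathcal T})$. Since $Q'$ is independent of $W$ and $A_{\mathcal T}$ is classical, this equals $I(W;A_{\mathcal T}|Q')\le CL$. ∎

## VII. Converse for Theorem 1

### A. An Operator Brascamp–Lieb Inequality

The scalar form of the next lemma is a discrete Brascamp–Lieb inequality. The induction on critical subspaces is due to Bennett, Carbery, Christ and Tao [20]; see also [21]. We replace their use of Hölder's inequality by the operator geometric mean. When all the maps coincide, the lemma is the Lieb–Ando concavity theorem [22].

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be linear maps on a finite $\mathbb F_q$-space $G$. Suppose that $p\in[0,1]^N$ satisfies*
$$\sum_np_n\big(\dim Z_n(G)-\dim Z_n(U)\big)\le\dim G-\dim U \tag{3}$$
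*for all subspaces $U\subseteq G$. Let $X_n$ map $Z_n(G)$ to positive semidefinite operators on $Q_n$. Then, for $g$ uniform on $G$,*
$$\mathbb E_g\bigotimes_nX_n(Z_ng)^{p_n}\ \preceq\ \bigotimes_n\big(\mathbb E_gX_n(Z_ng)\big)^{p_n}. \tag{4}$$

*Proof.* We set $X^0=I$. By continuity, we may assume that all the operators are positive definite.

The weighted geometric mean $X\#_\alpha Y$ is monotone and jointly concave, and it equals $X^{1-\alpha}Y^\alpha$ for commuting operators [22], [23]. In particular,
$$\bigotimes_nX_n^{(1-\alpha)p_n+\alpha p_n'}=\Big(\bigotimes_nX_n^{p_n}\Big)\#_\alpha\Big(\bigotimes_nX_n^{p_n'}\Big).$$
Concavity followed by monotonicity now shows that the set of $p$ satisfying (4) is convex. It suffices to treat a vertex $p$ of the polytope defined by (3) and $p\in[0,1]^N$. We use induction on $\dim G$, the case $G=0$ being trivial.

*Case 1: (3) is tight at some $U\ne0,G$.* Subtracting this equality from the constraints for subspaces of $U$ gives condition (3) for the space $U$. The constraints for subspaces containing $U$ give condition (3) for $G/U$, with the induced maps into $Z_n(G)/Z_n(U)$. Apply the induction hypothesis within each coset of $U$. Then apply it on $G/U$ to the coset averages of the $X_n$. This proves (4).

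*Case 2: there is no such $U$.* The constraint for $U=G$ is vacuous. Apart from the bounds $0\le p_n\le1$, only the constraint for $U=0$ can be tight. So at most one coordinate of $p$ lies strictly between $0$ and $1$.

Call $n$ *active* if $p_n>0$ and $Z_n(G)\ne0$. If an active $n$ has $p_n=1$, then (3) is tight at $U=\ker Z_n\ne G$. Hence $U=0$, and (3) forces every other index to be inactive. Otherwise all active coordinates are fractional. In both situations at most one index is active, and (4) follows from the operator concavity of $x\mapsto x^{p_n}$. ∎

### B. Decomposing the Storage Code

The following construction is the Harder–Narasimhan filtration [24] of the storage code. For real $\lambda$, let $G_j(\lambda)$ be the largest subspace of $V_j$ that minimizes
$$z_\lambda(G)=z(G)-\lambda\dim G .$$

**Lemma 4.** *The subspace $G_j(\lambda)$ is well defined, increases with $\lambda$ and decreases with $j$. There is a random variable $Y\in\Lambda_N$ with $\mathbb EY\le s+o(1)$ and*
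$$\Pr(Y\le\lambda)=\mathsf E\,\frac{\dim G_{\theta-1}(\lambda)}{\dim V_{\theta-1}} .$$

*Proof.* The function $z$ is submodular on subspaces. Let $G$ be a minimizer for $(j,\lambda)$ and $G'$ a minimizer for $(j',\lambda')$, where $j'\le j$ and $\lambda'\ge\lambda$. Then
$$z_{\lambda'}(G+G')-z_{\lambda'}(G')\le z_{\lambda'}(G)-z_{\lambda'}(G\cap G')\le z_\lambda(G)-z_\lambda(G\cap G')\le0 .$$
So $G+G'$ is a minimizer for $(j',\lambda')$. This proves the first sentence.

Injectivity gives $G_j(\lambda)=0$ for $\lambda<1$. Also $G_j(N)=V_j$, since adding one dimension raises $z$ by at most $N$. A limit of minimizers is a minimizer. Hence $G_j$ is right-continuous, and at a jump $\lambda$ its left limit $G^-$ also minimizes $z_\lambda$. Therefore
$$z(U)-z(G^-)\ge\lambda(\dim U-\dim G^-)\qquad\text{for }G^-\subseteq U\subseteq G_j(\lambda),$$
with equality at $U=G_j(\lambda)$. The induced code on $G_j(\lambda)/G^-$ is thus balanced with ratio $\lambda$, and $Y\in\Lambda_N$.

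Summing the equalities over the jumps gives
$$\mathbb EY=\mathsf E\,\frac{z(V_{\theta-1})}{\dim V_{\theta-1}}\le s+o(1). \qquad∎$$

### C. Averaging the Measurements

Since the messages are short, we can choose $J=o(M)$ with $q^{2L}=o(J)$. Fix a grid $1=\lambda_0<\lambda_1<\cdots<\lambda_r=N$ of mesh at most $\eta$. For $1\le k\le r$, put
$$G_k=G_\theta(\lambda_k),\qquad G_k^+=G_{\theta-1}(\lambda_k),\qquad \ell_k=\dim W_\theta(G_k^+).$$
Set $G_0=0$ and $\ell_0=0$. Define
$$F_{n,k}(a_n|w)=\mathbb E_{g\in G_k}F_n(a_n|w+g),$$
and, for $0<p\le1$,
$$\Phi_k(p)=\mathbb E_W\sum_a\operatorname{tr}\Big[\psi^{[\theta]}\Big(\bigotimes_nF_{n,k}(a_n|W)^p\otimes\Gamma(W_\theta|a)\Big)\Big].$$

By the spectral theorem, $\Phi_k$ is a nonnegative combination of exponentials in $p$. It is therefore log-convex. Since $F\preceq F^p\preceq I$ whenever $0\preceq F\preceq I$, we have
$$\Phi_0(p)\ge1-\varepsilon,\qquad\Phi_r(p)\le q^{CL-L}. \tag{5}$$

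Put $p_k=1/\lambda_k$. Because $G_k$ minimizes $z_{\lambda_k}$, condition (3) holds on $G_k$ with all exponents equal to $p_k$. Moreover, $W_\theta$ is constant on each coset of $G_k$, and $G_{k-1}\subseteq G_k$. Applying Lemma 3 on each coset, for each $a$, gives
$$\Phi_{k-1}(p_k)\le\Phi_k(p_k). \tag{6}$$
In particular, every $\Phi_k$ is positive.

Privacy controls the value at $p=1$. This is the only step that uses short messages.

**Lemma 5.** *There is $\xi\ge0$ with $\mathsf E\,\xi=o(L)$ such that $\log\Phi_k(1)\le\xi-\ell_k$ for $1\le k\le r$.*

*Proof.* The number $\Phi_k(1)$ is the success probability when the databases use the measurements $F_{n,k}$. Replace these, one database at a time, by the averages of $F_n$ over $G_k^+$.

For fixed $W$, success is a test applied to $B_n$. So the $n$th replacement changes the success probability by at most the mean trace distance between the state of $B_n$ given $W+G_k$ and its state given $W+G_k^+$. By the quantum Pinsker inequality, this is at most
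$$\delta_{n,k}=\sqrt{\tfrac{\ln q}2\,I(W+G_k;B_n\mid W+G_k^+)} .$$

After all the replacements, the user's output depends on $W$ only through $W+G_k^+$. Given this coset, $W_\theta$ is uniform on $q^{\ell_k}$ values. With $\delta=\sum_{n,k}\delta_{n,k}$, we obtain
$$\Phi_k(1)\le q^{-\ell_k}+\delta\le q^{-\ell_k}(1+\delta q^L).$$

Take $\xi=\log(1+\delta q^L)\le\delta q^L/\ln q$. Lemma 2 with $P_j=G_j(\lambda_k)$ and Jensen's inequality give
$$\mathsf E\,\xi\le rNq^L\sqrt{\frac{CL}{2J\ln q}}=o(L). \qquad∎$$

### D. Completing the Proof

Write $d(\lambda)=\lambda/(\lambda-1)$, so that $d_k:=d(\lambda_k)=1/(1-p_k)$. For $1\le k\le r$ and $0<p<1$, put
$$u_k(p)=\frac{\log\Phi_k(p)+\ell_k-\xi}{1-p}.$$
The numerator is convex in $p$, and it is nonpositive at $p=1$ by Lemma 5. Hence $u_k$ is nonincreasing. Since $p_k<p_{k-1}$, inequality (6) gives, for $k\ge2$,
$$u_k(p_k)\ge u_{k-1}(p_k)+d_k(\ell_k-\ell_{k-1})\ge u_{k-1}(p_{k-1})+d_k(\ell_k-\ell_{k-1}).$$

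At the two ends of the chain, (5), (6) and $\ell_r\le L$ give
$$u_1(p_1)\ge d_1\big(\ell_1-\xi+\log(1-\varepsilon)\big),\qquad u_r(p_r)\le\lim_{p\to0}u_r(p)\le CL .$$
Combining these inequalities, and setting $d_{r+1}=0$, we get
$$CL\ge\sum_{k=1}^r(d_k-d_{k+1})\,\ell_k-d_1\big(\xi-\log(1-\varepsilon)\big).$$

The coefficients $d_k-d_{k+1}$ are nonnegative. Taking $\mathsf E$ and using (2) and Lemmas 4 and 5 yields
$$C\ge\sum_k(d_k-d_{k+1})\Pr(Y\le\lambda_k)-o(1)\ge\mathbb E\,d(Y+\eta)-o(1).$$

The law of $Y$ does not depend on the grid. Pass to a weak limit of this law and then let $\eta\downarrow0$. We obtain a random variable $Y\in\Lambda_N$ with
$$\mathbb EY\le s,\qquad\lim C\ge\mathbb E\,d(Y),$$
where $d(1)=\infty$.

If $s\in\Lambda_N$, take the tangent to $d$ at $s$. Otherwise take the chord across the gap containing $s$. This line is decreasing, lies below $d$ on $\Lambda_N$, and has the value $f_N(s)$ at $s$. Thus $\lim C\ge f_N(s)$. Since $C=2D$, this and the Holevo bound prove Theorem 1. ∎

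## VIII. Converses for Theorems 2 and 3

In this section $L$ is arbitrary. Order the databases uniformly at random, let $S_k$ be the set of the first $k$, and include this order in $\mathsf E$. Write $Z_S$ for the joint map of the databases in $S$, with $\ker Z_\emptyset=V$. Define
$$\iota(S,G)=I(W_\theta;A_SR\mid W+G).$$

### A. Two Entropy Lemmas

**Lemma 6.** *Fix $S\subseteq[N]$ and at most $N$ subspaces $P^i\subseteq V$ that depend neither on $\theta$ nor on the message labels. Suppose that each $P^i$ is annihilated by all but at most $T$ of the maps $Z_n$, $n\in S$. Then*
$$\mathsf E\,\iota\Big(S,\sum_i(P^i\cap V_{\theta-1})\Big)=o(L).$$

*Proof.* First consider one subspace $P$, with exceptional set $\mathcal T\subseteq S$. Put $P_j=P\cap V_j$. The coset $W+P_{\theta-1}$ determines the contents of the databases in $S\setminus\mathcal T$. Given this coset, $A_SR$ can therefore be produced from $B_{\mathcal T}$. Also, $W+P_\theta$ determines $W_\theta$. Data processing and Lemma 2 give $\mathsf E\,\iota(S,P_{\theta-1})\le CL/J$.

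It remains to show that $\iota(S,G+G')\le\iota(S,G)+\iota(S,G')$. Put $h(G)=H(A_SR\mid W+G)$, which is nondecreasing in $G$. Given $W+(G+G')$, the cosets $W+G$ and $W+G'$ are independent, and together they determine $W+(G\cap G')$. Strong subadditivity therefore gives
$$h(G+G')+h(G\cap G')\le h(G)+h(G').$$

Write $G^\circ=G\cap\ker W_\theta$, so that $\iota(S,G)=h(G)-h(G^\circ)$. Submodularity and monotonicity give
$$h(G+G')-h(G^\circ+G')\le h(G)-h(G^\circ),$$
$$h(G^\circ+G')-h(G^\circ+G'^\circ)\le h(G')-h(G'^\circ).$$
Add these inequalities and use $G^\circ+G'^\circ\subseteq(G+G')^\circ$. ∎

**Lemma 7.** *Let $V_{\theta-1}\supseteq U_0\supseteq\cdots\supseteq U_{N-1}$. Suppose that $U_k$ is determined by $\theta$, the first $\theta-1$ labels and the first $k$ databases in the order, and that $\mathsf E\,\iota(S_{k+1},U_k)=o(L)$. Define $\kappa\in\{0,\dots,N\}$ by*
$$\Pr(\kappa>k)=\mathsf E\,\frac{\dim U_k}{\dim V_{\theta-1}}.$$
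*Then every limit law of $\kappa$ satisfies $\kappa<N$ and $\lim C\ge\mathbb E\frac N{N-\kappa}$.*

*Proof.* Put $m_k=\mathsf E\dim W_\theta(U_k)$. By (2), $m_k\ge L\Pr(\kappa>k)$. Fano's inequality gives $H(W_\theta|A_{[N]}R)=o(L)$. The hypothesis for $k=N-1$ then implies $m_{N-1}=o(L)$, so $\kappa<N$ in the limit.

Let
$$I_k=\mathsf E\,H(A_{S_k^c}\mid A_{S_k},R,W+U_k,W_\theta).$$
This is nonnegative because the answers are classical. Fix $k\le N-2$, and let $n$ be the $(k+1)$st database. Then
$$
\begin{aligned}
I_k-I_{k+1}&\ge\mathsf E\,H(A_n\mid A_{S_k},R,W+U_k,W_\theta)\\
&\ge\mathsf E\,H(A_n\mid A_{S_k},R,W+U_k)-o(L)\\
&\ge\frac{\mathsf E\,H(A_{S_k^c}\mid A_{S_k},R,W+U_k)}{N-k}-o(L)\\
&\ge\frac{I_k+m_k}{N-k}-o(L).
\end{aligned}
$$
The first line uses the chain rule and $U_{k+1}\subseteq U_k$. The second uses the hypothesis. The third uses subadditivity and the uniformity of $n$ in $S_k^c$. The last uses Fano's inequality and $\iota(S_k,U_k)\le\iota(S_{k+1},U_k)$.

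Rearranging gives
$$\frac{I_k}{N-k}\ge\frac{I_{k+1}}{N-k-1}+\frac{m_k}{(N-k)(N-k-1)}-o(L).$$
Finally, $CL\ge H(A_{[N]}|R)\ge L+I_0-o(L)$. Summing over $k$, we conclude that
$$\lim C\ge1+N\sum_{k=0}^{N-2}\frac{\Pr(\kappa>k)}{(N-k)(N-k-1)}=\mathbb E\,\frac N{N-\kappa}. \qquad∎$$

### B. The Effective Dimension of a Linear Code

For nonempty $S$, put
$$G(S)=\sum_{n\in S}\big(V_{\theta-1}\cap\ker Z_{S\setminus\{n\}}\big).$$
This subspace decreases as $S$ grows, and it equals $V_{\theta-1}$ when $|S|=1$. Define a random variable $\mathsf K\in[N]$ by
$$\Pr(\mathsf K\ge i)=\mathsf E\,\frac{\dim G(S_i)}{\dim V_{\theta-1}} .$$
For an $(N,K)$ MDS code applied to each message, $\mathsf K=K$.

**Lemma 8.** $\mathbb E[1/\mathsf K]\le\mu+o(1)$.

*Proof.* Let $\rho(S)$ be the rank of $Z_S$ on $V_{\theta-1}$. The map $Z_S$ sends the summands of $G(S)$ into distinct coordinate blocks, and each summand contains $V_{\theta-1}\cap\ker Z_S$. Hence
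$$\dim G(S)=\dim V_{\theta-1}-\rho(S)+\sum_{n\in S}\big(\rho(S)-\rho(S\setminus\{n\})\big).$$

Put $\rho_i=\mathsf E[\rho(S_i)/\dim V_{\theta-1}]$, so that $\rho_N=1$. For $i\ge2$, the formula gives $\Pr(\mathsf K<i)=i\rho_{i-1}-(i-1)\rho_i$. Therefore
$$\mathbb E\frac1{\mathsf K}=\frac1N+\sum_{i=2}^N\frac{\Pr(\mathsf K<i)}{i(i-1)}=\frac1N+\sum_{i=2}^N\Big(\frac{\rho_{i-1}}{i-1}-\frac{\rho_i}i\Big)=\rho_1\le\mu+o(1). \qquad∎$$

### C. Proof of Theorem 2

Take $U_k=G(S_i)$ with $i=\max\{1,k-T+2\}$. Since $T\ge2$, this subspace is determined by the first $k$ databases.

Each subspace $\ker Z_{S_i\setminus\{n\}}$ is annihilated by $i-1$ of the $k+1$ maps indexed by $S_{k+1}$. This leaves $k+2-i\le T$ maps. So Lemma 6 supplies the hypothesis of Lemma 7, and $\kappa$ has the law of $\min\{\mathsf K+T-1,N\}$.

In the limit, $\mathsf K\le N-T$. By Lemma 8, a finite cost therefore requires $\mu\ge\frac1{N-T}$. Moreover,
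$$\lim C\ge\mathbb E\,\frac N{N-\mathsf K-T+1}=\mathbb E\,g_{N,T}(1/\mathsf K)\ge g_{N,T}(\mu),$$
by Jensen's inequality and Lemma 8. The statement for standard schemes follows with the Holevo bound. ∎

### D. Proof of Theorem 3

*(a)* Let $P(S)$ consist of the libraries that vanish on every piece for which $S$ contains at least $K$ of the $t$ databases holding that piece. Take $U_k=P(S_k)\cap V_{\theta-1}$.

For each of the other pieces, $S_{k+1}$ holds at most $K$ coordinates of each row, and these coordinates are linearly independent. Hence
$$U_k=\sum_{n\in S_{k+1}}\big(V_{\theta-1}\cap P(S_k)\cap\ker Z_{S_{k+1}\setminus\{n\}}\big),$$
and Lemmas 6 and 7 apply.

Choose a piece with probability proportional to its size. Then $\kappa$ has the law of the position of the $K$th of its $t$ databases in the random order. A piece with $K=t$ gives $\kappa=N$ with probability $t/N$, so such pieces have vanishing total weight. For a piece with $K<t$,
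$$\mathbb E\,\frac N{N-\kappa}=\frac N{\binom Nt}\sum_{k<N}\binom{k-1}{K-1}\frac{\binom{N-k}{t-K}}{N-k}=\frac{N\binom{N-1}{t-1}}{(t-K)\binom Nt}=\frac t{t-K}.$$
Thus $\lim C\ge\mathbb E\,d(t/K)$, where the average is now over pieces. The storage constraint gives $\mathbb E[t/K]\le s$. Jensen's inequality for the convex, decreasing interpolation proves (a).

*(b)* For $T=1$, Lemma 6 gives $\mathsf E\,\iota(S_i,G(S_i))=o(L)$. The remaining answers add at most $\sum_{n\notin S_i}\log|\mathcal A_n|$ to this information. Write $C$ for the limiting cost. By Fano's inequality and (2), every limit law satisfies
$$\Pr(\mathsf K\ge i)\le C\,\frac{N-i}N .$$

Hence $X=1-\mathsf K/N$ satisfies $\Pr(X\le x)\le Cx$ for $x\ge0$, which gives $\mathbb EX\ge\frac1{2C}$. On the other hand, Lemma 8 and Jensen's inequality give $\mathbb E\mathsf K\ge1/\mu$, so $\mathbb EX\le1-1/s$. It follows that $D=C/2\ge\frac s{4(s-1)}$. ∎
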